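# The exact breakdown value of the $L_1$ estimator in multiway tables under independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the breakdown value of the $L_1$ estimator under the loglinear independence model in every complete contingency table, whatever the number of variables and categories. It is maximal among regression equivariant estimators, with one family of exceptions: if there are five or more variables and all are binary, it equals $7/32$ instead of $1/4$. This constant comes from a sharp inequality. For a non-zero weighted sum $S$ of independent fair signs, an event of probability below $7/32$ carries less than half of $E|S|$. We end with consequences for conditional independence models, three-way tables and regression on random signs.

## Keywords

$L_1$ regression, breakdown value, multiway contingency tables, independence model, Rademacher sums.

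## 1 Introduction

Consider a table that cross-classifies $m\ge2$ variables with $2\le c_1\le\dots\le c_m$ categories. It has $n=c_1\cdots c_m$ cells $x=(x_1,\dots,x_m)$, and we write $c=c_m$. The variables are mutually independent when the logarithm of the expected frequency of cell $x$ has the form

$$f(x)=\mu+\alpha_1(x_1)+\dots+\alpha_m(x_m), \tag{1}$$

where each $\alpha_j$ sums to zero. We call such an $f$ *additive*. When all counts are positive, (1) can be fitted to their logarithms $y(x)$ by regression. The $L_1$ estimator does this by minimizing $\sum_x|y(x)-f(x)|$.

For $m=2$, Hubert (1997) proved that no regression equivariant estimator withstands more outlying cells than $L_1$. Terbeck and Davies (1998) described the patterns of outliers that $L_1$ identifies in two-way tables; see also Davies (2012). For general $m$, Hubert gave an upper bound on the breakdown value, but did not determine whether $L_1$ attains it. The characterizations of He et al. (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999) apply to any design, but leave an optimization over all sets of cells and all coefficients to be carried out.

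In binary tables the question concerns $L_1$ regression on independent signs. The inequality of Szarek (1976), combined with Cauchy–Schwarz, shows that any fraction of outliers below $1/8$ is tolerated. Chen and De (2020) give bounds of this kind for polynomials of any degree. For Gaussian regressors, Dwork et al. (2007) found the exact threshold $0.239\ldots$ We know of no earlier exact value for signs, nor for general multiway tables.

Section 2 states the exact breakdown value for every table and reduces it to two inequalities for sums of independent random variables. Section 3 proves the inequality for $c\ge3$, and Section 4 the one for binary tables. Section 5 treats some other models and designs. The proofs use the values of standard functions at a few points, but no computer search.

## 2 The breakdown value in multiway tables

The design is fixed, so only the responses can be contaminated. We say that $L_1$ *breaks down* on a set of cells $M$ if the collection of all $L_1$ solutions is unbounded as the responses in $M$ vary. The breakdown value $\varepsilon^*$ is the smallest $|M|/n$ for which this happens.

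For any linear model, let $d$ be the least number of non-zero cells of a non-zero $f$ in the model. The maximal breakdown value of a regression equivariant estimator is $\lceil d/2\rceil/n$ (Müller 1995, Mili and Coakley 1996).

In model (1) we have $d=n/c$. Indeed, the indicator of a category of the last variable is additive. Conversely, if $\alpha_j\neq0$, then each of the $n/c_j$ lines in direction $j$ contains a non-zero cell. This gives the bound in Hubert (1997, Remark 2):

$$\varepsilon^*_{max}=\frac1n\left\lceil\frac n{2c}\right\rceil. \tag{2}$$

**Theorem 1** *Under the independence model (1), the $L_1$ estimator has breakdown value*

$$\varepsilon^*=\frac1n\left\lceil n\,\min\left(\frac1{2c},\frac7{32}\right)\right\rceil .$$

*This equals $\varepsilon^*_{max}$ unless $c=2$ and $m\ge5$. In that case $\varepsilon^*=7/32$, whereas $\varepsilon^*_{max}=1/4$.*

We start from the following criterion. It is known from the papers cited above and holds for any design of full rank. We include the proof to settle the case of equality.

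**Lemma 1** *The $L_1$ estimator does not break down on $M$ if and only if every non-zero $f$ in the model satisfies*

$$\sum_{x\in M}|f(x)|<\sum_{x\notin M}|f(x)|. \tag{3}$$

**Proof:**

If (3) holds, compactness gives $\delta>0$ such that its two sides always differ by at least $\delta\sum|f|$. Let $f$ be an $L_1$ fit to data $y'$ that agree with $y$ outside $M$. Then

$$0\ge\sum|y'-f|-\sum|y'|\ge\sum_{M^c}(|f|-2|y|)-\sum_M|f|,$$

so $\delta\sum|f|\le2\sum|y|$.

Now let $f\ne0$ violate (3), and add $2\lambda f$ to $y$ on $M$. Suppose the solutions $g$ stay bounded as $\lambda\to\infty$. For large $\lambda$, passing from $g$ to $g+\lambda f$ lowers the objective on $M$ by $\lambda\sum_M|f|$, and raises it elsewhere by at most $\lambda\sum_{M^c}|f|$. So $g+\lambda f$ is also a solution, a contradiction. $\square$

From now on we draw a cell uniformly at random. An additive $f$ is then a constant plus a sum of independent random variables. To eliminate $M$ from (3), put

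$$\Lambda_t(y)=\min(|y|,\,2t-|y|)=|y|-2(|y|-t)_+,\qquad\Lambda=\Lambda_1,$$

for $t>0$. Since $|f|\ge\Lambda_t(f)$ and $-|f|\ge\Lambda_t(f)-2t$, we have

$$E|f|1_{M^c}-E|f|1_M\ \ge\ E\Lambda_t(f)-2tP(M). \tag{4}$$

This is the usual variational bound for a sum of largest values. It is useful here because of the identity

$$\Lambda(y-\tfrac12)+\Lambda(y+\tfrac12)=1-2(|y|-\tfrac32)_+ , \tag{5}$$

which is checked on each linear piece.

**Proof of Theorem 1:**

Theorems 2 and 3 below show that (3) holds whenever $P(M)<\min(1/(2c),7/32)$. This gives the lower bound. It coincides with (2) if $c\ge3$. It also does so in binary tables with $n=4,8,16$, where $\lceil7n/32\rceil=n/4$.

For $c=2$ and $m\ge5$, code the categories as $\pm1$ and take $f=1+x_1+\dots+x_5$. Then $|f|$ equals $6,4,2,0$ with probabilities $\frac1{32},\frac6{32},\frac{15}{32},\frac{10}{32}$. The set $M=\{|f|\ge4\}$ has probability $7/32$, and the two sides of (3) are equal. $\square$

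### Remarks

1. The lower bound holds for any rule that selects one $L_1$ solution. In the last example, adding one cell with $|f|=2$ to $M$ reverses (3) strictly, and then every solution explodes. So the treatment of ties affects the binary result by at most one cell.

2. The first half of the proof of Lemma 1 also applies to any loss that differs from a positive multiple of $|\cdot|$ by a bounded function. The lower bound therefore holds for Huber's estimator with a fixed scale.

3. The two-way proof completes each outlying cell to a rectangle whose other three vertices are clean. This is impossible when there are many variables. For example, let $f$ be the sum of $m$ identical centered terms, and let $M$ be a fixed fraction of the cells where $|f|$ is largest. Then $|f|=O(\sqrt m)$ outside $M$, while $\max|f|$ is of order $m$.

## 3 Tables with a variable of at least three categories

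**Theorem 2** *Let $c\ge3$. If $P(M)<1/(2c)$, then (3) holds for every non-zero additive $f$.*

Only the largest variable is restricted, so all the others may be binary. The proof needs two lemmas.

**Lemma 2** *For all real $y$,*

$$\Lambda(y)\ge0.42(1-\cos\pi y)+0.037(2y^2-y^4).$$

**Proof:**

Assume $y\ge0$. The maximum of $\sin^2\theta/\theta$ is $0.7246\ldots$, so $1-\cos\pi y\le2.28\,\mathrm{dist}(y,2\mathbb Z)$.

The polynomial $q(y)=2y^2-y^4$ satisfies $q(y)\le1.09y$ on $[0,1]$ and $q(y)\le q(2-y)$ on $[1,2]$. On $[0,2]$ the right hand side is thus at most $(0.42\cdot2.28+0.037\cdot1.09)\Lambda(y)\le\Lambda(y)$.

For $y=2+z$ with $z\ge0$, we use $8z^3\ge8z^2-2z$ to get

$$-q(y)=8+24z+22z^2+8z^3+z^4\ge8+22z+30z^2\ge52.98z .$$

The right hand side is then at most $(0.9576-1.96)z\le-z=\Lambda(y)$. $\square$

Call $g=a+Z_1+\dots+Z_m$ *admissible* if the $Z_j$ are independent with mean zero, and each is uniform on a list of at most $c$ numbers whose range is at most 1. Repetitions in a list are allowed.

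**Lemma 3** *Let $g$ be admissible, with mean $a$ and variance $v$. Put $\gamma=4a^2/3$ if $c=3$, and $\gamma=4|a|+1$ if $c\ge4$. Then*

$$Eg^4\le a^4+6a^2v+3v^2+\gamma v, \tag{6}$$

*and for $c=3$ this holds without the condition on the ranges. Moreover, with $\kappa=4,3,2$ for $c=3$, $c=4$, $c\ge5$ respectively,*

$$E\Lambda(g)\ge0.42(1-e^{-\kappa v})+0.037\,(2a^2+2v-a^4-6a^2v-3v^2-\gamma v). \tag{7}$$

**Proof:**

Write $v_j=EZ_j^2$. Then

$$Eg^4=a^4+6a^2v+3v^2+\sum_j(4aEZ_j^3+EZ_j^4-3v_j^2).$$

For $c\ge4$, (6) follows from $|Z_j|\le1$.

Three numbers with sum zero satisfy $\sum z^4=\frac12(\sum z^2)^2$. So for $c=3$ we have $EZ_j^4\le\frac32v_j^2$, which also holds for lists of two numbers. By Cauchy–Schwarz, $(EZ_j^3)^2\le v_j(EZ_j^4-v_j^2)\le v_j^3/2$. The $j$th term of the sum is then at most $2\sqrt2|a|v_j^{3/2}-\frac32v_j^2\le\frac43a^2v_j$. This proves (6).

By Lemma 2, (7) follows once we show that $|Ee^{i\pi Z}|^2\le e^{-2\kappa y}$ for a summand $Z$ with variance $y$. Note that $y\le1/4$. Let $W$ be the difference of two independent copies of $Z$. Since $0\le\cos(\pi w/2)\le1-w^2$ for $|w|\le1$,

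$$|Ee^{i\pi Z}|^2=E\cos\pi W\le1-4EW^2+2EW^4=1-8y+12y^2+4EZ^4. \tag{8}$$

As $W^4\le W^2$, this is at most $1-4y\le e^{-4y}$, which settles $c\ge5$.

If $c=4$, then $Z^2\le3y$, so (8) is at most $1-8y+24y^2$. For $y\le1/6$ this is at most $1-6y+18y^2-36y^3\le e^{-6y}$. For $y\ge1/6$ we use $1-4y\le e^{-6y}$. This holds because the difference is convex, zero at 0 and positive at $1/6$.

If $c=3$, then (8) is at most $1-8y+18y^2$. This is at most $e^{-8y}$, because $(e^{-x}-1+x)/x^2$ decreases and exceeds $18/64$ at $x=2$. $\square$

**Proof of Theorem 2:**

For constant $f$ the claim is clear. Otherwise we rescale $f$ so that $\mu\ge0$ and the largest range of the $\alpha_j$ is 1. Let $\sigma^2$ be the variance of $f$. Put $\mu_0=0.65,\ 0.625,\ 0.531$ for $c=3$, $c=4$, $c\ge5$ respectively.

*Case 1: $\mu\ge\sqrt2\mu_0\sigma$.* Let $Z=(f-\mu)/\sigma$ and $A=M\cap\{f>0\}$, so that $p=P(A)<1/(2c)$. Then

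$$E|f|1_{M^c}-E|f|1_M\ge Ef-2Ef1_A=\mu(1-2p)-2\sigma EZ1_A .$$

It thus suffices to show that $EZ1_A\le\sqrt2\mu_0(c-1)/(2c)$. For $c\ge4$ this follows from

$$EZ1_A\le\sqrt{p(1-p)}\le\frac{\sqrt{2c-1}}{2c}.$$

For $c=3$ it is enough to show $EZ1_A\le0.306$. We may assume $p>0$. Put $z=E(Z\mid A)$. If $z\le1.82$, then $pz\le1.82/6<0.306$.

Suppose $z>1.82$. Applying (6) to $Z+0.6$ gives $EZ^4+2.4EZ^3\le3.48$, so $E(Z^2+1.2Z)^2\le4.92$. By Jensen's inequality, $p(z^2+1.2z)^2\le4.92$. Hence $pz\le4.92/(1.82\cdot3.02^2)<0.3$.

In the two remaining cases $\mu<\sqrt2\mu_0\sigma$. By (4) it suffices to find $t$ with $E\Lambda(f/t)\ge1/c$.

*Case 2: $\sigma^2\ge1/2$.* Take $t=\sqrt2\sigma\ge1$. Then $f/t$ is admissible, with $v=1/2$ and $0\le a\le\mu_0$. The bound (7) decreases in $a$, so $E\Lambda(f/t)$ is at least

$$\begin{aligned}
0.42(1-e^{-2})+0.037(\tfrac14-\tfrac53\mu_0^2-\mu_0^4)&>0.339&&(c=3),\\
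0.42(1-e^{-3/2})-0.037(\tfrac14+2\mu_0+\mu_0^2+\mu_0^4)&>0.2506&&(c=4),\\
0.42(1-e^{-1})-0.037(\tfrac14+2\mu_0+\mu_0^2+\mu_0^4)&>0.203&&(c\ge5).
\end{aligned}$$

Each of these exceeds $1/c$.

*Case 3: $\sigma^2<1/2$.* Now $\mu<\mu_0$, and we take $t=1$. Choose a variable for which $\alpha_j$ has range 1, and let $r\le c$ be its number of categories. Write $f=U+V$ with $U$ and $V$ independent, where $V$ is uniform on a list $-\frac12,\frac12,e_3,\dots,e_r$ with $|e_i|\le\frac12$. Then $|EV|\le\frac12-\frac1r$ and $\mathrm{Var}\,V\ge\frac1{2r}$. Therefore

$$w:=\mathrm{Var}\,U\le\tfrac12-\tfrac1{2r},\qquad b:=\tfrac32-|EU|\ge1-\mu_0+\tfrac1r .$$

For $r\ge3$, let $V'$ be uniform on $e_3,\dots,e_r$ and independent of $U$, and put $Y=U+V'$. We have

$$(|U|-\tfrac32)_+\le(|U-EU|-b)_+\le\frac{(U-EU)^2}{4b}.$$

So (5) gives

$$rE\Lambda(f)\ge1-\frac w{2b}+(r-2)E\Lambda(Y). \tag{9}$$

For $r=2$ the last term is absent. Then $w\le\frac14$ and $b\ge0.85$, so $E\Lambda(f)>1/3$.

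Let $r\ge3$. The variable $Y$ is admissible, and $a=|EY|\le\mu+1/r<1$. Since $\mathrm{Var}\,V'\le\frac14$,

$$\mathrm{Var}\,V\ge\tfrac2r\cdot\tfrac14+\tfrac{r-2}r\mathrm{Var}\,V'\ge\mathrm{Var}\,V' .$$

So $v=\mathrm{Var}\,Y$ satisfies $w\le v\le\frac12$. If $c=3$, then $v=w\le\frac13$. We claim that

$$E\Lambda(Y)\ge0.75w\quad(c=3),\qquad E\Lambda(Y)\ge\min(0.4w,\,0.15)\quad(c\ge4). \tag{10}$$

If $a\ge0.6$, the inequality $\Lambda(y)\ge|y|-y^2/2$ gives $E\Lambda(Y)\ge a-a^2/2-v/2\ge0.42-v/2$, which implies (10).

If $a<0.6$, we use (7) and drop the nonnegative term $2a^2-a^4$. For $c=3$ we obtain

$$E\Lambda(Y)\ge0.42(1-e^{-4v})-0.037\cdot1.64v\ge0.86v ,$$

by concavity on $[0,\frac13]$. For $c\ge4$ we obtain

$$E\Lambda(Y)\ge0.42(1-e^{-2v})-0.037v(3.56+3v).$$

This function is concave, vanishes at 0, and exceeds $0.15$ at both $v=\frac38$ and $v=\frac12$. So it is at least $\min(0.4v,0.15)$, and (10) is proved.

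It remains to insert (10) in (9).

- If $c=r=3$, then $w/(2b)\le0.74w$, so $E\Lambda(f)\ge1/3$.
- If $c\ge4$ and $r=3$, then $w/(2b)\le4/17<1/4$, so $E\Lambda(f)\ge1/4$.
- If $r=4$, then $w\le3/8$ and $w/(2b)\le0.8w$, so $E\Lambda(f)\ge1/4$.
- If $r\ge5$, then $2b(r-2)\ge3.45$ and $w/3.45\le\min(0.4w,0.15)$, so $E\Lambda(f)\ge1/r$.

In every case $E\Lambda(f)\ge1/c$. $\square$

## 4 Binary tables

Let $\epsilon_0,\epsilon_1,\dots$ be independent fair signs. In a binary table $f=\mu+\sum a_j\epsilon_j$, and $|f|$ has the same distribution as $|\mu\epsilon_0+\sum a_j\epsilon_j|$. By (4), the following result therefore completes the proof of Theorem 1.

**Theorem 3** *Let $S=\sum a_i\epsilon_i$ be a finite sum with variance $\sigma^2>0$. There is a $t\ge\sigma\sqrt{2/3}$ such that*

$$E\Lambda_t(S)\ge\tfrac7{16}\,t .$$

*Consequently, an event of probability less than $7/32$ carries less than half of $E|S|$. The constant $7/32$ is best possible.*

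We follow the method of Haagerup (1981) for the Khintchine inequality. It writes the expectation as a Fourier integral and bounds the product of cosines by a mean of their powers. This needs a nonnegative kernel, whereas the kernel of $\Lambda_t$ changes sign infinitely often. We therefore average over $t$, in a way that loses nothing for six equal coefficients.

Define

$$\beta=\log2-\tfrac{37}{60}=0.0764805\ldots,\qquad\tau=\frac6{40\beta-1}=2.91372\ldots,$$

and put $w=\tau-2$ and $T=2\tau-2$. Let $\Phi$ be the average of $\Lambda_t$ over $t\in[2,T]$. For $y\ge0$,

$$\Phi(y)=y-\frac{(y-2)_+^2}{2w}\quad(y\le T),\qquad\Phi(y)=2\tau-y-\frac{(T-y)_+^2}{2w}\quad(y\ge2). \tag{11}$$

We have $|y|=\frac2\pi\int_0^\infty(1-\cos yu)u^{-2}du$ and $2(|y|-t)_+=|y+t|+|y-t|-2t$. Hence

$$\Phi(y)=\int_0^\infty K(u)(1-\cos yu)\,du,\qquad K(u)=\frac{2k(u)}{\pi u^2},\qquad k(u)=1-2\cos(\tau u)\,\mathrm{sinc}(wu),$$

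where $\mathrm{sinc}\,x=\sin x/x$.

**Lemma 4** *We have $k(u)\ge-1$ for all $u$, $k(u)\ge0$ for $u\ge0.36$, and $k(u)\le1.44$ for $wu\ge2$.*

**Proof:**

The first claim is clear. For the second, put $\theta=\tau u\ge\pi/3$ and $\rho=w/\tau=0.31359\ldots$ We must show that $\cos\theta\,\mathrm{sinc}\,\rho\theta\le\frac12$.

For $\theta\le5\pi/3$, the cosine is at most $\frac12$ and the other factor lies in $[0,1]$. For $\theta\ge6.06$ we have $\rho\theta\ge1.9$, so $|\mathrm{sinc}\,\rho\theta|\le\frac12$. In between, the product is positive and log-concave. At $\theta=6$ it is below $0.487$, and its logarithmic derivative is $0.023\ldots$ So it stays below $0.487e^{0.002}<\frac12$.

For the third claim, $|\mathrm{sinc}\,wu|\le0.22$ if $wu\ge2.6$. If $2\le wu\le2.6$, then $0\le\mathrm{sinc}\,wu\le\frac12$ and $6.37\le\tau u\le8.30$, so $\cos\tau u\ge-0.44$. $\square$

For $a>0$ put

$$s=6/a^2,\qquad\varphi_a(u)=|\cos au|^{s},\qquad H(a)=\int_0^\infty K(u)(1-\varphi_a(u))\,du .$$

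Define $H(0)$ in the same way from $\varphi_0(u)=e^{-3u^2}$.

For $au<\pi/2$ we have $\log\varphi_a(u)=-6u^2\xi(a^2u^2)$, where

$$\xi(y)=-\frac{\log\cos\sqrt y}y=\frac12+\frac y{12}+\frac{y^2}{45}+\cdots$$

has positive coefficients. Thus $\varphi_a\le\varphi_0$ in this range. Since $\xi'(0.2)<0.1$, we also have

$$|\log\varphi_a(u)-\log\varphi_{a'}(u)|\le0.6\,u^4|a^2-a'^2|\qquad(u\le0.36;\ \ a^2,a'^2\le\tfrac32). \tag{12}$$

**Lemma 5** *For $0<a^2\le\frac32$ we have $H(a)\ge\frac7{16}\tau+0.0008(1-a^2)^2$.*

**Proof:**

*The range $4\le s\le14$.* We use the classical Fourier series $|\cos v|^s=\sum_{j\in\mathbb Z}b_j\cos2jv$. Here $b_{-j}=b_j=O(|j|^{-s-1})$, and

$$b_0=\frac{\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2+1)},\qquad b_{j+1}=\frac{s-2j}{s+2j+2}\,b_j .$$

We have $\sum b_j=1$. Telescoping $4jb_j=(s+2j)b_j-(s+2j+2)b_{j+1}$ gives $\sum|2j|b_j=sb_0$. Termwise integration gives $H(a)=\sum b_j\Phi(2aj)$.

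In the present range $2a\le T\le6a$ and $4a\ge2$. With $x=s-6$, formula (11) therefore yields

$$\begin{aligned}
H(a)&=8ab_1-asb_0+2\tau(1-b_0-2b_1)-b_0L\\
&=2\tau-b_0\left(5\tau+\frac{x(\tau+6/a)}{s+2}+L\right),
\end{aligned}\tag{13}$$

where

$$L=\frac s{w(s+2)}\left((2a-2)_+^2+\frac{s-2}{s+4}(T-4a)_+^2\right).$$

Next we bound $b_0$. As in Watson (1959), Gauss's summation formula gives

$$\frac1{\pi b_0^2}=z+\sum_{l\ge1}\frac{((-\frac12)_l)^2}{l!\,(z+1)_{l-1}},\qquad z=\frac s2,$$

where $(\cdot)_l$ is the rising factorial. So $b_0^{-2}$ is convex in $s$. At $s=6$ we have $b_0=5/16$ and

$$\frac{d\log b_0}{ds}=\tfrac12\left(\psi(\tfrac72)-\psi(4)\right)=-\beta,$$

where $\psi$ is the digamma function. The tangent at $s=6$ thus gives

$$b_0\sqrt y\le\tfrac5{16},\qquad y=1+2\beta x .$$

Together with (13), this shows that

$$\frac{H(a)-\frac7{16}\tau}{b_0}\ge5\tau(\sqrt y-1)-\frac{x(\tau+6/a)}{s+2}-L .$$

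We now use the identities

$$\sqrt y-1=\beta x-\frac{2\beta^2x^2}{(1+\sqrt y)^2},\qquad5\tau\beta=\frac{\tau+6}8,\qquad\frac6a-6=\frac{ax}{1+a},\qquad x=s(1-a^2).$$

The terms linear in $x$ cancel, which is the reason for the choice of $\tau$. We are left with

$$H(a)-\tfrac7{16}\tau\ge\frac{b_0s^2}{s+2}(1-a^2)^2(A-C-D), \tag{14}$$

where

$$A=\frac{\tau+6}8-\frac a{1+a},\qquad C=\frac{10\tau\beta^2(s+2)}{(1+\sqrt y)^2},$$

$$D=\frac2{3w}\left(\frac a{1+a}\right)^2\quad(s\le6),\qquad D=\frac{s-2}{ws(s+4)}\left(\frac{(T-4a)_+}{1-a^2}\right)^2\quad(s>6).$$

The function $A$ increases with $s$. So does $C$, because $\sqrt y>16\beta-1$. The first expression for $D$ decreases with $s$. In the second expression the first factor decreases with $s$, and the second factor is nondecreasing because $T<4$. Evaluating each monotone factor at the appropriate endpoint gives the following bounds.

| $s$ | $A\ge$ | $C\le$ | $D\le$ |
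|---|---|---|---|
| $[4,6]$ | 0.5637 | 0.3409 | 0.2212 |
| $(6,8]$ | 0.6142 | 0.3713 | 0.1542 |
| $[8,10]$ | 0.6501 | 0.3971 | 0.2273 |
| $[10,12]$ | 0.6777 | 0.4196 | 0.2497 |
| $[12,14]$ | 0.6999 | 0.4395 | 0.2552 |

Thus $A-C-D\ge0.0016$. Also $s^2/(s+2)\ge8/3$. Finally, $b_0$ is the mean of $|\cos v|^s$, so it is at least its value at $s=14$, which exceeds $0.2$. The claim follows from (14).

*The range $s\ge14$.* Here $a^2\le3/7$, and we compare with the Gaussian case. Let $N$ be standard normal, and put

$$J(z)=E(N-z)_+^2=(1+z^2)P(N>z)-\frac{z\,e^{-z^2/2}}{\sqrt{2\pi}}.$$

Then $J(2/\sqrt6)\approx0.11178$ and $J(T/\sqrt6)\approx0.01943$, so

$$H(0)=E\Phi(\sqrt6N)=\sqrt{\frac{12}\pi}-\frac6w\left(J(2/\sqrt6)-J(T/\sqrt6)\right)>1.3479>\tfrac7{16}\tau+0.073 .$$

We split $H(0)-H(a)=\int K(\varphi_a-\varphi_0)\,du$ into three parts. By Lemma 4 and (12), the interval $[0,0.36]$ contributes at most

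$$\frac2\pi\int_0^{0.36}0.6a^2u^2\,du<0.006a^2 .$$

On $[0.36,\pi/(2a)]$ the integrand is not positive. Beyond $\pi/(2a)$ we have $wu\ge2$, so this part contributes at most

$$1.44\,\frac{2a}\pi\int_{\pi/2}^\infty\frac{|\cos v|^s}{v^2}\,dv=1.44\,\frac{2a}\pi\int_{-\pi/2}^{\pi/2}\cos^sv\cdot\frac12\left(\frac1{\sin^2v}-\frac1{v^2}\right)dv .$$

Here we used $\sum_{l\in\mathbb Z}(v+l\pi)^{-2}=\sin^{-2}v$.

The function $\frac12(\sin^{-2}v-v^{-2})$ is a power series in $v^2$ with positive coefficients. Its values at $0$ and $\pi/2$ show that it is at most $\frac16+0.053v^2$ on this interval. Since $\cos^sv\le e^{-sv^2/2}$, the last part contributes at most

$$1.44\,\frac{2a}\pi\sqrt{\frac{2\pi}s}\left(\frac16+\frac{0.053}s\right)<0.16a^2 .$$

Hence $H(a)-\frac7{16}\tau>0.073-0.166\cdot\frac37>0.001$. $\square$

**Proof of Theorem 3:**

We may assume that all $a_i$ are positive and that $a_1$ is the largest.

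First suppose $a_1\ge\sigma/2$. Rescale so that $a_1=\frac12$, and write $S=U+\epsilon_1/2$. Then $EU^2\le\frac34$, so $EU^4\le3(EU^2)^2\le\frac{27}{16}$. Since $(|y|-\frac32)_+\le y^4/32$, identity (5) gives

$$E\Lambda(S)=\tfrac12-E(|U|-\tfrac32)_+\ge\tfrac12-\tfrac{27}{512}>\tfrac7{16}.$$

So $t=1\ge\sigma$ has the required property.

Otherwise rescale so that $\sigma^2=6$, which makes all $a_i^2\le\frac32$. The weights $p_i=a_i^2/6$ sum to 1. The characteristic function $\varphi(u)=\prod\cos a_iu$ satisfies

$$\varphi\le|\varphi|=\prod\varphi_{a_i}^{p_i}\le\sum p_i\varphi_{a_i}$$

by the inequality of arithmetic and geometric means. Thus

$$E\Phi(S)=\sum p_iH(a_i)+\int_0^\infty K(u)G(u)\,du,\qquad G=\sum p_i\varphi_{a_i}-\varphi\ge0 .$$

By Lemma 4, only $u\le0.36$ can contribute negatively to the integral. There all the cosines are positive. Write $\ell_i=\log\varphi_{a_i}(u)$ and $\ell=\log\varphi_1(u)$, which are at most 0. Convexity of the exponential gives $\varphi\ge e^\ell(1+\sum p_i(\ell_i-\ell))$. By Taylor's theorem and (12),

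$$G(u)\le\tfrac12\sum p_i(\ell_i-\ell)^2\le0.18\,u^8\sum p_i(1-a_i^2)^2 .$$

Since $\frac2\pi\int_0^{0.36}0.18u^6\,du<0.00002$, Lemma 5 yields

$$E\Phi(S)\ge\tfrac7{16}\tau+0.0007\sum p_i(1-a_i^2)^2 . \tag{15}$$

The midpoint of $[2,T]$ is $\tau$. So some $t$ in this interval satisfies $E\Lambda_t(S)\ge7t/16$, and $t\ge2=\sigma\sqrt{2/3}$.

The statement about events follows from (4). For $S=\epsilon_1+\dots+\epsilon_6$, the event $|S|\ge4$ has probability $7/32$ and carries exactly half of $E|S|$. $\square$

### Remarks

1. The first case of the proof and (15) show that the extremal sum is unique. An event of probability $7/32$ can carry half of $E|S|$ only if $S$ has exactly six non-zero coefficients, all of the same absolute value.

2. The same constant and the same extremal sum occur in the inequality $P(|S|\ge\sigma)\ge7/32$. This was conjectured by Hitczenko and Kwapień (1994) and proved with computer assistance by Hollom and Portier (2023). We neither use nor reprove it.

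## 5 Other models and designs

A hierarchical loglinear model with generating classes $F_1,\dots,F_q$ consists of all sums $f_1+\dots+f_q$ in which $f_i$ depends only on the variables in $F_i$. We assume that the classes cover all variables and that none contains another. We do not treat all such models, but Theorem 1 settles the following ones.

**Theorem 4** *(a) Suppose that $q\ge2$ and that any two generating classes intersect in the same, possibly empty, set $F_0$. Then $L_1$ has maximal breakdown value, unless $q\ge5$ and each $F_i\setminus F_0$ is a single binary variable. In that case it has $7/8$ of the maximal value.*

*(b) In a three-way table, $L_1$ has maximal breakdown value under every hierarchical model that contains all main effects.*

**Proof:**

(a) Fixing the variables in $F_0$ splits the table into subtables with unrelated parameters. In each subtable, regard $F_i\setminus F_0$ as a single variable. The model then becomes (1) with $q$ variables. Both $d$ and the least size of a set violating (3) are the same for the whole table as for one subtable. So Theorem 1 applies.

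(b) The saturated model is trivial. Part (a) covers all other models except the one with all two-factor interactions. For this model we adapt the rectangles of Hubert (1997).

Given a cell $x$, choose $c_1-1$ cells that differ from $x$ and from each other in every coordinate. Each spans a $2\times2\times2$ box with $x$, and these boxes meet only in $x$. The alternating sum of $f$ over each box is zero. Hence $c_1|f(x)|\le\sum|f|$, and (3) holds whenever $|M|<c_1/2$. This is maximal, because the indicator of a line of $c_1$ cells belongs to the model. $\square$

Our last result is the counterpart, for signs, of the Gaussian threshold of Dwork et al. (2007).

**Theorem 5** *Consider linear regression with an $n\times p$ design matrix of independent fair signs, where $p\ge6$ and $p/n\to0$. The breakdown value of $L_1$ under contamination of the responses converges in probability to $7/32$.*

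**Proof:**

Denote the rows by $\mathbf x_i$. By Theorem 3, every non-zero coefficient vector can be rescaled to a $\theta$ with $\|\theta\|^2\le\frac32$ and $E\Lambda(\mathbf x_1\theta)\ge\frac7{16}$. Put

$$\Delta=\sup_{\|\theta\|^2\le3/2}\left|\frac1n\sum_i\Lambda(\mathbf x_i\theta)-E\Lambda(\mathbf x_1\theta)\right| .$$

The function $\Lambda$ is 1-Lipschitz and vanishes at 0. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) therefore give

$$E\Delta\le4\sqrt{\tfrac32}\;E\left\|\frac1n\sum_i\epsilon_i\mathbf x_i\right\|\le5\sqrt{p/n}.$$

By (4) for the empirical distribution, and by Lemma 1, $\varepsilon^*\ge\frac7{32}-\frac\Delta2$.

For the converse, take $\theta=(1,1,1,1,1,1,0,\dots,0)$ and a small $\delta>0$. Let $M$ consist of the rows with $|\mathbf x_i\theta|\ge4$, together with $\lfloor\delta n\rfloor$ rows with $|\mathbf x_i\theta|=2$. By the law of large numbers, $|M|/n\to\frac7{32}+\delta$ in probability, and the left side of (3) exceeds the right side by $(4\delta+o_P(1))n$. $\square$
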